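\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}

\title{\Large\bf An elementary proof of efficiency for collaborative inference in the Cox proportional hazards model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sites of a multicenter study cannot pool their records, the Cox model can be fitted by the COLSA method of Hu, Shi and Song, which passes a polynomial fit of the log baseline hazard from one site to the next. Their main theorem states that the estimated log hazard ratios are asymptotically normal and semiparametrically efficient. We give a direct proof. Concavity places each update within $o_p(N^{-1/2})$ of a least squares projection, and one induction then yields existence, uniform consistency and the limit law. The random terms are controlled by fourth moments of independent sums, so no entropy bound, empirical process theorem or preliminary analysis of the centralized estimator is needed. The proof covers the Bernstein sieve with bounded coefficients at every degree $N^\nu$ with $4/11<\nu<1$. It also covers the estimator computed without the coefficient bound, for $1/4<\nu<1/2$ and any number of sites. For $\nu>1/2$ we show that dropping the bound makes the fitted log hazard inconsistent.
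\end{abstract}

\section{Introduction}

Survival studies often draw on several hospitals that are not allowed to exchange patient records. The usual analysis, by the proportional hazards model of \citet{cox}, is awkward in this setting because each term of the partial likelihood involves patients from all hospitals. Distributed algorithms such as those of \citet{lu} and \citet{duan} therefore exchange summaries indexed by event times.

\citet{hu} proposed the Collaborative Operation of Linked Survival Analysis (COLSA), which avoids this exchange. It uses the full likelihood, represents the log baseline hazard in the Bernstein basis, and visits the sites in turn with the renewable update of \citet{luo}. Their Theorem 1 asserts consistency, and their Theorem 2 asserts asymptotic normality with the efficient variance. The argument they outline has two stages. The centralized estimator is treated first, along the lines of \citet{zhou}, by the entropy and empirical process methods of sieve theory \citep{shenwong,shen}. Its properties are then transferred to the incremental estimator under a second set of conditions. The details are deferred to an appendix that is absent from the September 2024 preprint, so our comparison is with this outline.

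This paper proves both theorems in one stage. We compare each update with the projection of an explicit function onto the sieve. Errors are measured in $L_4$, because the Taylor remainder of the exponential is a square and the $L_2$ norm of a square is a squared $L_4$ norm. An $L_4$ error of order $o(N^{-1/4})$ thus makes the whole recursion a least squares problem, up to $o(N^{-1/2})$. Without the coefficient bound the projection is affine, and little more is needed. With the bound, we need one deterministic lemma about projection onto an $\ell_1$ ball of Bernstein coefficients.

Several ingredients come from earlier work. Locating a concave maximizer by examining a small sphere is the device of \citet{hjort}, and \citet{huang} uses concavity to obtain rates in growing linear spaces. The telescoping of the updates comes from \citet{luo}, and the efficient score is classical \citep{begun}. Polynomials of degree $p$ with moderate Bernstein coefficients have effective degree near $p^{1/2}$. We derive this from a formula of \citet{derriennic}; see also \citet{gunturk}. The weighted test function in our projection lemma imitates the local energy estimates used for elliptic equations. Among recent papers, \citet{lee} obtain a simple efficiency proof for the centralized Cox estimator from contiguity and concavity, and \citet{yi} obtain rates for renewable penalized splines in generalized regression. Neither treats the estimator considered here.

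Section~\ref{sec:method} defines the estimator, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Problem set-up and likelihood}

Site $j=1,\dots,k$ holds a sample $\cO_j$ of size $n_j$. Put $N_j=n_1+\dots+n_j$ and $N=N_k$. The observations are independent copies of $\cO=(X,Y,\Delta)$, where $X\in\mathbb R^r$ is a covariate, $Y$ is the follow-up time and $\Delta$ indicates an event. Follow-up is truncated at a fixed time, which we take as the unit, so $0\le Y\le1$. Given $X$, the event time is independent of the censoring time and has hazard $\exp\{X^\T\beta_0+g_0(t)\}$. The censoring distribution may depend on $X$ and may have atoms.

We identify $\theta=(\beta,g)$ with the function $\theta(t,x)=x^\T\beta+g(t)$. The log-likelihood of one observation, and its derivative at the true value $\theta_0$ in a direction $f$, are
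\begin{align*}
\ell(\theta;\cO)&=\Delta\,\theta(Y,X)-\int_0^Y\exp\{\theta(t,X)\}\,dt,\\
\dot\ell[f]&=\Delta f(Y,X)-\int_0^Y f(t,X)\exp\{\theta_0(t,X)\}\,dt .
\end{align*}

\subsection{The Bernstein polynomial sieve}

Let $B_l(t)=\binom pl t^l(1-t)^{p-l}$ for $0\le l\le p$. Given $\mathcal B\subset\mathbb R^r$ and a bound $M_N$, the sieve is
\[
\Theta_N=\Big\{x^\T\beta+\sum_{l=0}^p\gamma_lB_l(t):\ \beta\in\mathcal B,\ \sum_{l=0}^p|\gamma_l|\le M_N\Big\}.
\]
\citet{hu} define it with $M_N=O(N^\alpha)$ and drop the bound in computation. We treat both versions, writing $M_N=\infty$ for the second.

\subsection{The incremental estimator}

For $j=1,\dots,k$ in turn, $\tilde\theta_j=(\tilde\beta_j,\tilde g_j)$ is any measurable maximizer over $\Theta_N$ of the concave function
\begin{equation}\label{criterion}
\Phi_j(\theta)=\sum_{\cO\in\cO_j}\ell(\theta;\cO)
-\frac12\sum_{i<j}\sum_{\cO\in\cO_i}\int_0^Y\big\{(\theta-\tilde\theta_{j-1})^2\exp(\tilde\theta_i)\big\}(t,X)\,dt .
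\end{equation}
In the coordinates $\zeta=(\beta,\gamma)$, let $U_j$ and $H_j$ be the gradient and negative Hessian of the log-likelihood of site $j$. The gradient of $\Phi_j$ is
\[
U_j(\zeta)+\sum_{i<j}H_i(\tilde\zeta_i)(\tilde\zeta_{j-1}-\zeta),
\]
which is the estimating function of \citet{hu}. Their displayed criterion has a plus sign before the quadratic term, but their estimating equation requires the sign in \eqref{criterion}. By concavity, any root that lies in $\Theta_N$ is a maximizer.

\section{Large-sample Properties}\label{sec:results}

All limits are as $N\to\infty$, and $c,C$ denote positive constants. The conditions on the model are those of Assumption 2(a)--(e) in \citet{hu}. We do not need their Assumptions 1 and 2(f), or compactness of $\mathcal B$.

\begin{assumption}[Regularity Conditions]\label{model}\
\begin{enumerate}
\item[(a)] $\beta_0$ is interior to $\mathcal B$.
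\item[(b)] $X$ is bounded and $E(XX^\T)$ is positive definite.
\item[(c)] $\Pr(Y=1\mid X)\ge c$ almost surely.
\item[(d)] $g_0$ has a Lipschitz derivative on $[0,1]$.
\item[(e)] $\operatorname{Var}(X\mid Y,\Delta=1)\succeq c\,E(XX^\T\mid Y,\Delta=1)$ almost surely.
\end{enumerate}
\end{assumption}

\begin{assumption}[Growth Conditions]\label{growth}
We have $n_1\ge cN$ and $p=N^{\nu+o(1)}$, and one of the following holds.
\begin{enumerate}
\item[(A)] $M_N=O(N^\alpha)$ for some $\alpha$, $\liminf M_N/p>\int_0^1|g_0|$, $k$ is fixed, and $4/11<\nu<1$.
\item[(B)] $M_N=\infty$, $k$ depends arbitrarily on $N$, and $1/4<\nu<1/2$.
\end{enumerate}
\end{assumption}

\noindent\textit{Comment.} Case (A) is the setting of \citet{hu}, who take $n_1$ of order $N$ and focus on a fixed number of sites. Nothing is required of $n_2,\dots,n_k$. Three points in their statement need to be made precise.

First, they write $p=o(N^\nu)$ but also use $p^{-1/2}=O(N^{-\nu/2})$. We therefore take $\nu$ to be the growth exponent of $p$. An upper bound alone would allow a fixed degree.

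Second, they leave the lower bound on $M_N$ implicit. Every $g$ in the sieve has $\int|g|\le M_N/(p+1)$, so our bound is necessary for consistency, apart from the case of equality.

Third, their Theorem 2 assumes $(2q)^{-1}<\nu<1$ and refers to condition (d) for $q$, where no $q$ appears. That condition concerns the first derivative, and the approximation rate $p^{-1/2}$ they draw from it corresponds to $q=1$. Case (A) contains the resulting range $1/2<\nu<1$. If one reads $q=2$, the further exponents $1/4<\nu\le4/11$ fall under case (B). They are also allowed in case (A) when censoring is independent of the covariates; see the end of Appendix~\ref{app:projection}.

\medskip
Define
\[
m(t)=\frac{E\{X1(Y\ge t)\exp(X^\T\beta_0)\}}{E\{1(Y\ge t)\exp(X^\T\beta_0)\}},\qquad h(t,x)=x-m(t).
\]
The efficient score for $\beta$ is $\ell^*=\dot\ell[h]$, and the efficient information is $I=E(\ell^*\ell^{*\T})$. Appendix~\ref{app:notation} verifies this and shows that $I$ is positive definite.

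\begin{theorem}\label{consistency}
Under Assumptions~\ref{model} and~\ref{growth}, the estimators $\tilde\theta_1,\dots,\tilde\theta_k$ exist with probability tending to one, and
\[
|\tilde\beta_k-\beta_0|+\sup_{0\le t\le1}|\tilde g_k(t)-g_0(t)|\to0\quad\text{in probability}.
\]
\end{theorem}

\begin{theorem}\label{normality}
Under Assumptions~\ref{model} and~\ref{growth},
\[
N^{1/2}(\tilde\beta_k-\beta_0)=I^{-1}N^{-1/2}\sum_{j\le k}\sum_{\cO\in\cO_j}\ell^*(\cO)+o_p(1).
\]
Hence $N^{1/2}(\tilde\beta_k-\beta_0)\to\mathcal N(0,I^{-1})$ in distribution, and $\tilde\beta_k$ attains the semiparametric efficiency bound.
\end{theorem}

The next result explains why the coefficient bound must be kept at large degrees. It is not used to prove the theorems.

\begin{proposition}\label{failure}
Let Assumption~\ref{model} hold, with $k=1$, $M_N=\infty$ and $p=N^{\nu+o(1)}$ for some $1/2<\nu<1$. With probability tending to one, the score equation has no root satisfying $|\beta-\beta_0|+\|g-g_0\|_{L_2[0,1]}\le1$.
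\end{proposition}

\section{Discussion}\label{sec:discussion}

The two cases share one proof because both need the effective degree to stay below $N^{1/2}$. That degree is $p$ without the coefficient bound and about $p^{1/2}$ with it, which accounts for the upper limits $1/2$ and $1$ on $\nu$. Neither case requires smoothness of the least favorable direction $m$, which can jump when censoring has atoms.

We make no claim for a growing number of sites in case (A), or for a degree chosen from the data. Proposition~\ref{failure} concerns the pair $(\beta,g)$. It leaves open whether the regression estimate alone remains normal when the bound is dropped and $\nu\ge1/2$.

\begin{thebibliography}{99}
\bibitem[Andersen et al.(1993)]{abgk} Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993), \emph{Statistical Models Based on Counting Processes}, Springer.
\bibitem[Begun et al.(1983)]{begun} Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983), `Information and asymptotic efficiency in parametric-nonparametric models', \emph{Ann. Statist.} 11, 432--452.
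\bibitem[Coppersmith and Rivlin(1992)]{coppersmith} Coppersmith, D. and Rivlin, T. J. (1992), `The growth of polynomials bounded at equally spaced points', \emph{SIAM J. Math. Anal.} 23, 970--983.
\bibitem[Cox(1972)]{cox} Cox, D. R. (1972), `Regression models and life-tables', \emph{J. R. Statist. Soc. B} 34, 187--220.
\bibitem[Derriennic(1981)]{derriennic} Derriennic, M. M. (1981), `Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es', \emph{J. Approx. Theory} 31, 325--343.
\bibitem[DeVore and Lorentz(1993)]{devore} DeVore, R. A. and Lorentz, G. G. (1993), \emph{Constructive Approximation}, Springer.
\bibitem[Duan et al.(2020)]{duan} Duan, R. et al. (2020), `Learning from local to global: an efficient distributed algorithm for modeling time-to-event data', \emph{J. Am. Med. Inform. Assoc.} 27, 1028--1036.
\bibitem[G\"unt\"urk and Li(2021)]{gunturk} G\"unt\"urk, C. S. and Li, W. (2021), `Approximation with one-bit polynomials in Bernstein form', arXiv:2112.09183.
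\bibitem[Hjort and Pollard(1993)]{hjort} Hjort, N. L. and Pollard, D. (1993), `Asymptotics for minimisers of convex processes', technical report, arXiv:1107.3806.
\bibitem[Hu et al.(2024)]{hu} Hu, M., Shi, X. and Song, P. X.-K. (2024), `Privacy enhanced collaborative inference in the Cox proportional hazards model for distributed data', arXiv:2409.04716.
\bibitem[Huang(2001)]{huang} Huang, J. Z. (2001), `Concave extended linear modeling: a theoretical synthesis', \emph{Statist. Sinica} 11, 173--197.
\bibitem[Lee et al.(2025)]{lee} Lee, A., Stoltenberg, E. A. and Mykland, P. A. (2025), `Semiparametrics via parametrics and contiguity', arXiv:2501.09483.
\bibitem[Lu et al.(2015)]{lu} Lu, C.-L. et al. (2015), `WebDISCO: a web service for distributed Cox model learning without patient-level data sharing', \emph{J. Am. Med. Inform. Assoc.} 22, 1212--1219.
\bibitem[Luo and Song(2020)]{luo} Luo, L. and Song, P. X.-K. (2020), `Renewable estimation and incremental inference in generalized linear models with streaming data sets', \emph{J. R. Statist. Soc. B} 82, 69--97.
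\bibitem[Shen(1997)]{shen} Shen, X. (1997), `On methods of sieves and penalization', \emph{Ann. Statist.} 25, 2555--2591.
\bibitem[Shen and Wong(1994)]{shenwong} Shen, X. and Wong, W. H. (1994), `Convergence rate of sieve estimates', \emph{Ann. Statist.} 22, 580--615.
\bibitem[Szeg\H{o}(1975)]{szego} Szeg\H{o}, G. (1975), \emph{Orthogonal Polynomials}, 4th edn, American Mathematical Society.
\bibitem[Yi et al.(2026)]{yi} Yi, H., Wang, Z. and Zhao, X. (2026), `Renewable estimation for generalized nonparametric regression with dynamic spline bases and likelihood pullback', arXiv:2611.20904.
\bibitem[Zhou et al.(2017)]{zhou} Zhou, Q., Hu, T. and Sun, J. (2017), `A sieve semiparametric maximum likelihood approach for regression analysis of bivariate interval-censored failure time data', \emph{J. Am. Statist. Assoc.} 112, 664--672.
\end{thebibliography}

\appendix

\section{Notation and polynomial inequalities}\label{app:notation}

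Write $L=\log N$. Inequalities are asserted for large $N$, with constants that do not depend on $N$, the site or the data. A quantity is \emph{negligible} if it is uniformly $O(N^{-s})$ for every $s$. We take $\mathcal B=\mathbb R^r$. This loses nothing, because the maximizers found below all lie in a shrinking neighborhood of $\beta_0$, and hence in the original $\mathcal B$.

\subsection{The information norm}

Let $\mathcal H$ be the space of functions $f(t,x)=x^\T b+u(t)$ with $u\in L_2[0,1]$, and put $\|f\|_s=|b|+\|u\|_{L_s[0,1]}$. Define
\[
Qf=E\int_0^Y(f\exp\theta_0)(t,X)\,dt,\qquad \langle f_1,f_2\rangle=Q(f_1f_2),\qquad\|f\|^2=\langle f,f\rangle .
\]
For any $f\in L_2(Q)$, the score $\dot\ell[f]$ is an integral against the counting process martingale. Hence \citep[Chapter II]{abgk}
\begin{equation}\label{isometry}
E\dot\ell[f]=0,\qquad E(\dot\ell[f])^2=\|f\|^2 .
\end{equation}
In particular $Qf=E\{\Delta f(Y,X)\}$. By Assumption~\ref{model}(b)--(d), the time marginal of $Q$ has a density $\omega$ with $c\le\omega\le C$.

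Under $Q$, the conditional mean of $x$ given $t$ is $m(t)$, so $h$ is orthogonal to all functions of $t$. By \eqref{isometry}, $\dot\ell[h]$ is then the residual of the score for $\beta$ after projection on the scores for $g$. This is the definition of the efficient score. Assumption~\ref{model} gives
\[
I=Q(hh^\T)\succeq c\,Q(xx^\T)\succeq c\,E(XX^\T)\succ0 .
\]
Writing $f=h^\T b+(u+m^\T b)$, we obtain
\begin{equation}\label{geometry}
\langle f,h\rangle=Ib,\qquad \|f\|^2=b^\T Ib+\int(u+m^\T b)^2\omega\asymp\|f\|_2^2 .
\end{equation}

Let $\cK=\Theta_N-\theta_0$, a closed convex subset of $\mathcal H$, and let $\Pi y$ be the point of $\cK$ nearest to $y$ in the norm $\|\cdot\|$. It satisfies
\begin{equation}\label{variational}
\langle y-\Pi y,e-\Pi y\rangle\le0\qquad(e\in\cK).
\end{equation}
The function $\theta^*=x^\T\beta_0+\sum_lg_0(l/p)B_l$ lies in $\Theta_N$, since $p^{-1}\sum_l|g_0(l/p)|\to\int|g_0|$. Taylor's formula and the binomial mean and variance give $\|\theta^*-\theta_0\|_\infty\le C/p$.

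\subsection{The effective degree}

Put $d=\lceil p^{1/2}L\rceil$ in case (A) and $d=p$ in case (B), so that $d\le N^{1/2}$. Let $\cV$ consist of the functions $x^\T b+u(t)$ with $u$ a polynomial of degree at most $d$. Write
\[
\sigma(t)=\{t(1-t)\}^{1/2},\qquad \cD u=(\sigma^2u')',\qquad\kappa(t)^2=\min\{d^2,d/\sigma(t)\}.
\]
The orthonormal Legendre polynomials $P_n$ on $[0,1]$ satisfy $\cD P_n=-n(n+1)P_n$ and $P_n^2\le\min(2n+1,C/\sigma)$ \citep[Chapters IV and VII]{szego}. Expanding in this basis, and using $\|\sigma u'\|_2^2=-\int\bar u\,\cD u$, shows that every complex polynomial $u$ of degree at most $2d$ satisfies
\begin{equation}\label{legendre}
|u(t)|\le C\kappa(t)\|u\|_2,\qquad\|\sigma u'\|_2\le Cd\|u\|_2,\qquad\|\cD u\|_2\le Cd^2\|u\|_2 .
\end{equation}
Apply the first inequality to $u$ and to $u^2$, and use $\|u\|_4^2\le\|u\|_\infty\|u\|_2$. This gives
\begin{equation}\label{norms}
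\|f\|_4\le Cd^{1/2}\|f\|,\qquad\|f\|_\infty\le Cd^{1/2}\|f\|_4\qquad(f\in\cV).
\end{equation}
We also use two classical facts \citep{devore}. Markov's inequality states that $\|u'\|_\infty\le2p^2\|u\|_\infty$ for polynomials of degree at most $p$. Jackson's theorem states that a function with Lipschitz derivative is uniformly within $Cp^{-2}$ of such a polynomial.

\begin{lemma}\label{truncation}
In case (A), let $u=\sum_lc_lB_l$ with $\sum_l|c_l|\le N^C$. The difference between $u$ and its Legendre truncation at degree $d$ is negligible in supremum norm, as are the first two derivatives of this difference.
\end{lemma}

\begin{proof}
\citet{derriennic} shows that, for $n\le p$,
\[
(p+1)\sum_lB_l\int B_lP_n=\lambda_nP_n,\qquad\lambda_n=\prod_{i=1}^n\frac{p+1-i}{p+1+i}.
\]
Integrating against $P_n$ gives $(\int B_lP_n)^2\le\lambda_n\le\exp\{-n^2/(p+1)\}$. Thus $|\int uP_n|\le N^C\exp(-L^2/4)$ for $d<n\le p$. There are at most $p$ such terms, and $P_n,P_n',P_n''$ are bounded by a power of $N$ by Markov's inequality.
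\end{proof}

Consequently, in both cases, \eqref{norms} holds on $\cK-\cK$ up to a negligible additive term.

\section{Proofs of Theorems \ref{consistency} and \ref{normality}}\label{app:main}

Let $\delta_0=L(d/N)^{1/2}+1/p$. For $j\ge1$, put $\delta_j=L^{5j}\delta_0$ in case (A) and $\delta_j=L^5\delta_0$ in case (B), and write $\delta=\delta_k$. Up to a factor $N^{o(1)}$, $\delta$ equals $N^{\nu/4-1/2}+N^{-\nu}$ in case (A) and $N^{\nu/2-1/2}+N^{-\nu}$ in case (B). Assumption~\ref{growth} therefore gives
\begin{equation}\label{rates}
\delta\le N^{-1/4-c}\ \text{ in both cases},\qquad\delta p^{-3/8}=o(N^{-1/2})\ \text{ in case (A)}.
\end{equation}
Applying \eqref{norms} to $e+\theta_0-\theta^*$ shows that
\begin{equation}\label{supnorm}
\|e\|_\infty\le Cd^{1/2}\delta=o(1)\qquad\text{whenever }e\in\cK\text{ and }\|e\|_4\le\delta .
\end{equation}

\subsection{The random terms}

Let $Z_jf$ be $N^{-1}$ times the sum of $\dot\ell[f]$ over the first $j$ sites. Define $\xi_j\in\cV$ by $\langle\xi_j,f\rangle=Z_jf$ for all $f\in\cV$. Let $W_j(t)$ be $N^{-1}$ times the sum, over the same subjects, of $A(t)-EA(t)$, where
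\[
A(t)=1(Y\ge t)\exp\{\theta_0(t,X)\}\,(1,X^\T)^\T(1,X^\T).
\]

\begin{lemma}\label{noise}
The event $\mathcal E=\{\max_{j\le k}(\|\xi_j\|_4+\|W_j\|_{L_4})\le\delta_0\}$ has probability tending to one.
\end{lemma}

\begin{proof}
For independent copies $\eta_i$ of a centered variable $\eta$, Doob's inequality and expansion of the fourth power give
\[
E\max_{n\le N}\Big(N^{-1}\sum_{i\le n}\eta_i\Big)^4\le C\{N^{-2}(E\eta^2)^2+N^{-3}E\eta^4\}.
\]
The entries of $A(t)$ are bounded, so integration over $t$ gives $E\max_j\|W_j\|_{L_4}^4\le CN^{-2}$.

For $f\in\cV$, \eqref{legendre} gives $|\dot\ell[f]|\le Cd\|f\|$. With \eqref{isometry} and $d^2\le N$, it follows that $E\max_j(Z_jf)^4\le CN^{-2}\|f\|^4$. The functional $x^\T b+u\mapsto u(t)$ is represented on $\cV$ by some $f_t$ with $\|f_t\|\le C\kappa(t)$, and its value at $\xi_j$ is $Z_jf_t$. The coordinates of $b$ have representers of bounded norm. Hence
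\[
E\max_j\|\xi_j\|_4^4\le CN^{-2}\Big(1+\int\kappa^4\Big)\le CL(d/N)^2 .
\]
Both expectations are $o(\delta_0^4)$, which proves the lemma.
\end{proof}

\subsection{Linearization and projection}

Write $e_i=\tilde\theta_i-\theta_0$, $s_j=N_j/N$ and $Q_if=N^{-1}\sum_{\cO\in\cO_i}\int_0^Y(f\exp\theta_0)(t,X)\,dt$. Define
\[
G_j(e)[f]=Z_jf-Q_j[\{\exp(e)-1\}f]-\sum_{i<j}Q_i[\{\exp(e_i)(1+e-e_i)-1\}f],
\]
and let $G_0,e_0,\xi_0,s_0$ be zero. Differentiating \eqref{criterion} gives the telescoping identity
\begin{equation}\label{telescoping}
N^{-1}\Phi_j'(\theta_0+e)[f]=G_j(e)[f]-G_{j-1}(e_{j-1})[f].
\end{equation}

\begin{lemma}\label{linearization}
On $\mathcal E$, suppose that $e,e_1,\dots,e_{j-1}\in\cK$ all have $\|\cdot\|_4$ norm at most $\delta$. Then for $f\in\cK-\cK$, up to a negligible term,
\[
|G_j(e)[f]-\langle\xi_j-s_je,f\rangle|\le C\delta^2\|f\| .
\]
\end{lemma}

\begin{proof}
By \eqref{supnorm}, the expressions in braces in $G_j$ equal $e+O(e^2)$ and $e+O(e^2+e_i^2)$. H\"older's inequality gives
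\[
Q_i|f_1f_2f|\le C(n_i/N)\|f_1\|_4\|f_2\|_4\|f\|_2 .
\]
Since $\sum_in_i/N\le1$, the remainders contribute at most $C\delta^2\|f\|$ in total. H\"older's inequality also gives
\[
\Big|\sum_{i\le j}Q_i(ef)-s_j\langle e,f\rangle\Big|\le C\|W_j\|_{L_4}\|e\|_4\|f\|_2\le C\delta^2\|f\| .
\]
Finally, $Z_jf-\langle\xi_j,f\rangle$ vanishes on $\cV$ and is bounded by $C\|f\|_\infty$. On $\cK-\cK$ it is thus zero in case (B), and negligible in case (A) by Lemma~\ref{truncation}.
\end{proof}

\begin{lemma}\label{projection}
Let $y\in\mathcal H$ in case (A) and $y\in\cV$ in case (B). If $R=\|y\|_4+1/p$ is finite, then
\[
\|\Pi y\|_4\le CL^4R,\qquad
|\langle y-\Pi y,h\rangle|\le
\begin{cases}CR^2+CL^4Rp^{-3/8}&\text{in case (A)},\\ CR^2&\text{in case (B)}.\end{cases}
\]
\end{lemma}

\begin{proof}
In case (B), $\Pi y=y+\bar\theta-\theta_0$, where $\bar\theta$ is the orthogonal projection of $\theta_0$ on $\cV$. Jackson's theorem gives $\theta^\circ\in\cV$ with $\|\theta^\circ-\theta_0\|_\infty\le Cp^{-2}$. Hence $\|\bar\theta-\theta_0\|\le Cp^{-2}$, and \eqref{norms} gives $\|\bar\theta-\theta^\circ\|_4\le Cp^{-3/2}$. Both assertions follow. Case (A) is proved in Appendix~\ref{app:projection}.
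\end{proof}

\subsection{The induction}

Put $\varepsilon=L\delta^2$, which is $o(N^{-1/2})$ by \eqref{rates}, and define $y_j$ by
\[
s_jy_j=\begin{cases}\xi_j-\xi_{j-1}+s_{j-1}e_{j-1}&\text{in case (A)},\\ \xi_j&\text{in case (B)}.\end{cases}
\]
We show that on $\mathcal E$, for every $j\le k$, a maximizer exists and every maximizer satisfies
\begin{equation}\label{claim}
\|e_j-\Pi y_j\|\le\varepsilon,\qquad\|e_j\|_4\le\delta_j .
\end{equation}

Suppose this holds at the earlier sites. Since $s_j\ge c$, we have $\|y_j\|_4+1/p\le CL^{-5}\delta_j$. Take $e\in\cK$ such that $f=e-\Pi y_j$ has $\|f\|\le\varepsilon$. Lemma~\ref{projection}, \eqref{norms} and $d^{1/2}\varepsilon\le\delta_0$ give
\[
\|e\|_4\le C\delta_j/L+C\delta_0\le\delta_j .
\]
Thus the first part of \eqref{claim} implies the second, and Lemma~\ref{linearization} applies to $e$.

Now let $\|f\|=\varepsilon$. In case (A), apply Lemma~\ref{linearization} to both terms of \eqref{telescoping}. In case (B), the derivative vanishes on $\cV$ at every earlier site, so summing \eqref{telescoping} gives $G_{j-1}(e_{j-1})[f]=0$, and we apply the lemma to the first term only. In either case, using \eqref{variational},
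\[
N^{-1}\Phi_j'(\theta_0+e)[f]\le s_j\langle y_j-e,f\rangle+C\delta^2\varepsilon
\le-s_j\varepsilon^2+C\delta^2\varepsilon<0 .
\]
Along any segment in $\cK$ starting at $\Pi y_j$, the criterion is therefore strictly decreasing at distance $\varepsilon$, and by concavity it decreases from there on. Its maximum over the compact set $\{e\in\cK:\|e-\Pi y_j\|\le\varepsilon\}$ is thus global, and no maximizer lies outside that set. This proves \eqref{claim}. Theorem~\ref{consistency} follows from \eqref{supnorm} and Lemma~\ref{noise}.

\subsection{The limit law}

The definition of $y_j$ and $s_k=1$ give
\[
\xi_k-e_k=\begin{cases}\sum_{j\le k}s_j(y_j-e_j)&\text{in case (A)},\\ y_k-e_k&\text{in case (B)}.\end{cases}
\]
On $\mathcal E$, each $\langle y_j-e_j,h\rangle$ is $o(N^{-1/2})$, by \eqref{claim}, Lemma~\ref{projection} and \eqref{rates}. Let $\bar h$ be the coordinatewise orthogonal projection of $h$ on $\cV$. As $k$ is fixed in case (A), \eqref{geometry} yields
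\[
I(\tilde\beta_k-\beta_0)=\langle e_k,h\rangle=\langle\xi_k,h\rangle+o_p(N^{-1/2})=Z_k\bar h+o_p(N^{-1/2}).
\]
Polynomials are dense in $L_2[0,1]$, so \eqref{isometry} gives $NE|Z_k(h-\bar h)|^2=Q|h-\bar h|^2\to0$. We may therefore replace $\bar h$ by $h$. This is the expansion in Theorem~\ref{normality}, and the central limit theorem completes the proof. \qed

\section{Proof of Lemma \ref{projection} in case (A)}\label{app:projection}

Optimality over an $\ell_1$ ball gives a sign condition for each coefficient separately. We may therefore weight the coefficients so as to isolate a neighborhood of any one time point.

\medskip\noindent\textit{Step 1: the optimality conditions.}
Write $\theta_0+\Pi y=x^\T\beta+\sum_l\gamma_lB_l$, and put
\[
\rho=y-\Pi y,\qquad\rho_l=\langle\rho,B_l\rangle,\qquad\mu=\max_l|\rho_l| .
\]
By \eqref{variational}, $\theta_0+\Pi y$ maximizes $\langle\rho,\cdot\rangle$ over $\Theta_N$. Hence $\langle\rho,x\rangle=0$ and $\sum_l\gamma_l\rho_l=\mu M_N$. Since $\sum_l|\gamma_l\rho_l|\le\mu M_N$, every $\gamma_l\rho_l$ is nonnegative.

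Let $f=\theta_0+\Pi y-\theta^*=x^\T b+u$, so that $u=\sum_lc_lB_l$ with $c_l=\gamma_l-g_0(l/p)$. Then $\rho=y^*-f$, where $y^*=y+\theta_0-\theta^*$ has $\|y^*\|_4\le CR$. The lower bound on $M_N$ gives
\[
c\mu p\le\mu\Big\{M_N-\sum_l|g_0(l/p)|\Big\}\le\langle\rho,f\rangle\le CR\|f\|-\|f\|^2 .
\]
Thus $\|f\|\le CR$, and
\begin{equation}\label{signs}
|b|\le CR,\qquad\mu\le CR^2/p,\qquad c_l\rho_l\ge-|g_0(l/p)|\mu\ge-CR^2/p .
\end{equation}

\medskip\noindent\textit{Step 2: a local test function.}
Fix $t_0\in[0,1]$; no constant below depends on it. Put
\[
a=L^2p^{-1/2},\qquad w=a\sigma(t_0)+a^2,\qquad z=t_0+\mathrm{i}w,\qquad\psi(t)=|t-z| .
\]
Then $1/p\le a^2\le w\le\min(1,\psi)$. Since $\sigma(t)^2\le\sigma(t_0)^2+|t-t_0|$, we also have $a\sigma(t)\le w+|t-t_0|\le2\psi(t)$. Define
\[
v=\sum_l\frac{c_l}{\psi(l/p)^2}B_l,\qquad S=\|\psi v\|_2+R .
\]
We claim that
\begin{equation}\label{local}
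\|(u-\psi^2v)/\psi\|_2\le CS/L,\qquad|u(t_0)|\le Cw\kappa(t_0)S .
\end{equation}

Suppose for a moment that $v$ has degree at most $d$. Apply \eqref{legendre} to $F=(t-z)v$, which has $\|F\|_2\le S$, and to $(t-z)\cD v$. Use the identities
\[
(t-z)\sigma v'=\sigma F'-\sigma v,\qquad(t-z)\cD v=\cD F-2\sigma^2v'-(1-2t)v,
\]
and the bounds $\sigma\le2d\psi$ and $1\le d^2\psi$, which follow from $1/a\le d$. We obtain in turn
\begin{equation}\label{derivatives}
\|\psi\sigma v'\|_2\le CdS,\quad\|\psi\cD v\|_2\le Cd^2S,\quad
w\{|v(t_0)|+d^{-2}|\cD v(t_0)|\}\le C\kappa(t_0)S .
\end{equation}
In general, the absolute coefficients of $v$ sum to at most $2M_Np^2$, so Lemma~\ref{truncation} applies. The argument just given holds for the truncation of $v$, and $S\ge1/p$ absorbs the negligible errors. Thus \eqref{derivatives} holds for $v$ itself.

Applying $(l/p-t)B_l=\sigma^2B_l'/p$ twice gives the exact identity
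\[
u-\psi^2v=p^{-1}\sigma^2\{v+2(t-t_0)v'+p^{-1}\cD v\}.
\]
Since $\sigma\le2\psi/a$, it follows that
\[
\frac{|u-\psi^2v|}{\psi}\le\frac{4\psi|v|}{a^2p}+\frac{4|t-t_0|\,\sigma|v'|}{ap}+\frac{4\psi|\cD v|}{(ap)^2}.
\]
Here $a^2p=L^4$ and $ap\ge Ld/2$. Taking $L_2$ norms and using \eqref{derivatives} proves the first part of \eqref{local}. Evaluating at $t_0$, where the middle term vanishes and $\psi=w$, proves the second.

\medskip\noindent\textit{Step 3: the $L_4$ bound.}
Comparison with an integral gives $\sum_l\psi(l/p)^{-2}\le Cp/w$. Hence $\langle\rho,v\rangle\ge-CR^2/w$ by \eqref{signs}. On the support of $Q$, the function $|y^*-x^\T b|$ is bounded by a function $\phi(t)$, not depending on $t_0$, with $\|\phi\|_4\le CR$. Since $u=y^*-x^\T b-\rho$, the first part of \eqref{local} and $c\le\omega\le C$ give
\[
c\|\psi v\|_2^2-CS^2/L\le\langle u,v\rangle\le C\|\phi/\psi\|_2S+CR^2/w .
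\]
Therefore $wS^2\le C(R^2+\int\phi^2w\psi^{-2})$. We have $w\kappa(t_0)^2\le ad+(ad)^2\le CL^6$ and $\int w\psi^{-2}\le\pi$. The second part of \eqref{local} and the Cauchy--Schwarz inequality now yield
\[
u(t_0)^4\le CL^{12}\Big\{R^4+\int_0^1\phi(t)^4\frac{w}{\psi(t)^2}\,dt\Big\}.
\]
Finally, $w/\psi(t)^2\le2/(|t-t_0|+1/p)$, whose integral over $t_0$ is at most $CL$. Integrating over $t_0$ gives $\|u\|_4^4\le CL^{13}R^4$. With \eqref{signs}, this proves $\|\Pi y\|_4\le CL^4R$.

\medskip\noindent\textit{Step 4: the efficient direction.}
The numerator and denominator defining $m$ have bounded variation, and the denominator is at least $c$. So $m$ has bounded variation. Let $m_p=\sum_lm(l/p)B_l$.

For the indicator of a half-line with endpoint $s$, Chebyshev's inequality bounds the Bernstein approximation error at $t$ by $\min\{1,p^{-1}(t-s)^{-2}\}$. This has integral at most $4p^{-1/2}$. A function of bounded variation is a signed mixture of such indicators with finite total mass, so $\|m-m_p\|_1\le Cp^{-1/2}$. As $m-m_p$ is bounded, $\|m-m_p\|_{4/3}\le Cp^{-3/8}$. Using $\langle\rho,x\rangle=0$, \eqref{signs} and Step 3, we conclude that
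\[
|\langle\rho,h\rangle|\le|\langle\rho,m_p\rangle|+|\langle\rho,m-m_p\rangle|
\le C\mu p+C\|\rho\|_4\,p^{-3/8}\le CR^2+CL^4Rp^{-3/8}.
\]
This completes the proof. \qed

\medskip\noindent\textit{Comment.} If $m$ has a Lipschitz derivative, then $\|m-m_p\|_\infty\le C/p$. The factor $p^{-3/8}$ becomes $p^{-1}$ here and in \eqref{rates}, so case (A) holds for all $1/4<\nu<1$. This applies when censoring is independent of $X$. The censoring survival function then cancels from $m$, leaving a smooth function of $\int_0^t\exp(g_0)$.

\section{Proof of Proposition \ref{failure}}

The proof uses the rapid growth, near an endpoint, of polynomials of degree above $N^{1/2}$ that are bounded at $N$ points. \citet{coppersmith} studied this for equally spaced points.

Let $T_1<T_2$ be the two earliest event times. Event times have subdensity $\omega$, and $c\le\omega\le C$. Hence, with probability tending to one, $T_2\le1/2$, $T_2-T_1\ge1/(NL)$, and at least $cN$ subjects have $Y=1$. On this event, suppose that $(\beta,g)$ is a root within the stated distance of $\theta_0$. The Legendre expansion gives $\|g\|_\infty\le Cp$, so $\|g'\|_\infty\le CN^3$ by Markov's inequality. Put $F(t)=\sum_{i=1}^N1(Y_i\ge t)\exp\{X_i^\T\beta+g(t)\}$. The score equation says that
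\[
\int_0^1uF=\sum_{i=1}^N\Delta_iu(Y_i)\qquad\text{for every polynomial $u$ of degree at most $p$}.
\]

Let $U$ be the square of the Chebyshev polynomial of degree $\lfloor p/2\rfloor-1$ for the interval $[T_2,1]$. Then $U\le1$ on that interval, and $U(T_1)\ge\frac14\exp\{cp(T_2-T_1)^{1/2}\}$. Taking $u=U$ and $u=(t-T_1)^2U$, and using $\nu>1/2$, we get
\[
\int UF\ge\exp(N^c),\qquad\int(t-T_1)^2UF\le N .
\]
The zeros of $U$ lie in $[T_2,1]$, so $|U'/U|\le p/(T_2-t)\le N^3$ on the set $\{t\in[0,1]:|t-T_1|\le2N^{-3}\}$. Also $F\asymp N\exp(g)$. Thus $UF$ varies by a bounded factor on this set. Its integral over $|t-T_1|\le N^{-3}$ is therefore at most $C$ times its integral over $[T_1+N^{-3},T_1+2N^{-3}]$. It follows that
\[
\int UF\le CN^6\int(t-T_1)^2UF\le CN^7,
\]
which contradicts the lower bound. \qed

\end{document}
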